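\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\Ha{\mathcal H}\def\Ka{\mathcal K}\def\Ae{\mathcal A}\def\De{\mathcal D}
\def\Ee{\mathcal E}\def\Ne{\mathcal N}\def\Pe{\mathcal P}
\def\Ra{\mathcal R}\def\Se{\mathcal S}\def\Te{\mathcal T}
\def\Tr{\mathrm{Tr}\,}

\begin{document}
\title{Comparison of memoryless quantum channels without an ancilla}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two finite dimensional quantum channels by sending classical messages over many independent uses, with separable inputs and no ancilla. We prove that the optimal success probabilities, or equivalently the Holevo quantities, agree at all block lengths if and only if the channels are post-processings of each other up to a transposition of the output. One block length, depending only on the dimensions, is enough. As a consequence, a channel and its complement both have zero quantum capacity if and only if the channel is both degradable and antidegradable. We also prove a one-sided version. Suppose that the success probabilities of one channel dominate those of the other at every block length, and that the two channels give the same Holevo quantity on one pair of inputs with noncommuting outputs. Then the weaker channel is a post-processing of the stronger one, again up to a transposition.
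\end{abstract}

\section{Introduction}

In classical statistics, an experiment is determined by its performance in decision problems. By the Blackwell-Sherman-Stein (BSS) theorem \cite{blackwell}, if one experiment is at least as good as another in every decision problem, then a Markov kernel maps the first onto the second. In particular, two experiments that perform equally well are randomizations of each other. Le Cam \cite{lecam} proved an approximate version of this statement.

For quantum experiments, the BSS theorem fails even if all positive trace preserving maps are allowed as randomizations \cite{matsumoto}. The quantum versions of Shmaya \cite{shmaya}, Chefles \cite{chefles} and Buscemi \cite{buscemi}, and the randomization criterion of Jen\v cov\'a \cite{jencova}, therefore supply both sides with the same ancillary system. The ancilla is either entangled with the input or prepared in a tomographically complete set of states. Without it, one only obtains a simulation of each measurement separately \cite[Proposition 4]{jencova}.

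A channel is normally used many times, and one may ask whether the other uses can replace the ancilla. The difficulty is that they pass through two different channels, so the two sides have no system in common. When performance is measured by the Holevo quantity, this comparison is the regularized less noisy order \cite{watanabe,hrs}, which governs the vanishing of private capacities. It cannot detect a transposition of the output. Recent examples show that it does not imply post-processing, even up to a transposition \cite{zhuwang,hirche}.

More is known if a map between the two sides is given in advance. A channel that preserves relative entropies or Helstrom success probabilities on a convex set of states is reversible on this set \cite{petz,bnpv,jencova24}, and there is an analogue for positive maps \cite{vlw}. When no map is given, Galke, van Luijk and Wilming \cite{gvw} asked which divergences determine a pair of states. Suitable families of R\'enyi-type divergences were recently found for faithful pairs \cite{additive}.

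The aim of this paper is to show that success probabilities alone determine a finite dimensional channel, up to post-processing equivalence and transposition. It is enough to discriminate between two separable inputs, at a block length that depends only on the dimensions, and one may use Holevo quantities instead. From this we characterize the channels $\Phi$ for which both $\Phi$ and its complement have zero quantum capacity: they are exactly those that are both degradable and antidegradable. Earlier work showed that one of the two capacities is positive for almost all channels whose output and environment dimensions differ \cite{sd}, and settled the case where both channels are PPT \cite{mhs}.

We then prove a BSS theorem without an ancilla, again up to a transposition, for channels that give the same Holevo quantity on one pair of inputs with noncommuting outputs. We do not remove this assumption. Without it, the statement would include a solution of the problem of tensor-stable positive maps \cite{mrw} in the trace preserving case.

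The proof of the main result goes as follows. Entropies at large block lengths determine the traces of certain products of $k$ output states, up to an unknown permutation of the $k$ factors. Two factors are most strongly correlated when they are neighbours, so the permutation is a symmetry of the $k$-cycle. Rotations lead to equivalence and reflections to transposition.

\section{Notations and preliminaries}

All Hilbert spaces are finite dimensional. We write $t:X\mapsto X^t$ for the transposition in a fixed basis, and use product bases in tensor products. If $\alpha$ is a channel, so is $t\circ\alpha\circ t$. A channel $\Phi$ is PPT if $t\circ\Phi$ is completely positive.

\subsection{Experiments, channels and guessing probabilities}

Throughout,
\[
\Se=(\Ka,\{\sigma_\theta,\ \theta\in\Theta\}),\qquad \Te=(\Ha,\{\rho_\theta,\ \theta\in\Theta\})
\]
are experiments, that is, families of states indexed by the same set. We write $\Se\preceq\Te$ if some channel maps $\rho_\theta$ to $\sigma_\theta$ for all $\theta$, and $\Se\sim\Te$ if also $\Te\preceq\Se$. The states $\rho_\theta^t$ form the experiment $\Te^t$. A channel is identified with the experiment of its outputs, indexed by the input states. Thus $\Phi\preceq\Psi$ means $\Phi=\alpha\circ\Psi$, and $\Phi\preceq\Psi^t$ means $\Phi=\alpha\circ t\circ\Psi$, for some channel $\alpha$.

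Finitely many of the pairs $(\sigma_\theta,\rho_\theta)$ span all of them. Hence, when proving one of these relations, we may assume that $\Theta$ is finite. By restricting to the supports, we may also assume that the average states of $\Se$ and $\Te$ are invertible.

The tensor product of two experiments is indexed by the product of their parameter sets. In particular, $\Te^n$ consists of the states $\rho_{\boldsymbol\theta}=\rho_{\theta_1}\otimes\dots\otimes\rho_{\theta_n}$, $\boldsymbol\theta\in\Theta^n$. For a finitely supported real function $v$ on $\Theta^n$, put
\[
\rho_v=\sum_{\boldsymbol\theta}v(\boldsymbol\theta)\rho_{\boldsymbol\theta},\qquad
\sigma_v=\sum_{\boldsymbol\theta}v(\boldsymbol\theta)\sigma_{\boldsymbol\theta}.
\]
Let $\Pe_n$ be the set of finitely supported probability distributions on $\Theta^n$. An \emph{input ensemble of length} $n$ is a finite family $\Ee=\{\lambda_i,p_i\}$, where $\lambda$ is a probability distribution and $p_i\in\Pe_n$. Its output is $\Te^n(\Ee)=\{\lambda_i,\rho_{p_i}\}$. For a channel $\Phi$, these are the images under $\Phi^{\otimes n}$ of ensembles of fully separable states.

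For a finite collection $F=\{F_j\}$ of Hermitian operators, let
\[
P(F)=\max_M\sum_j\Tr M_jF_j,
\]
where $M$ runs over POVMs. The optimal success probability of an ensemble of states is $P_{succ}(\{\lambda_i,\rho_i\})=P(\{\lambda_i\rho_i\})$. The following properties are elementary.
\begin{enumerate}
\item[(P1)] $P(\{cF_j+A\})=cP(F)+\Tr A$ for $c>0$, and $P(\{A,0\})=\Tr A_+$.
\item[(P2)] $|P(F)-P(F')|\le\sum_j\|F_j-F'_j\|_1$, and $P(\{F_j\oplus F_j'\})=P(F)+P(F')$.
\item[(P3)] $P$ does not increase under positive trace preserving maps. It is invariant under isometries, transposition and tensoring with a fixed state.
\end{enumerate}

We write $\Se\preceq_{cl}\Te$ if $P_{succ}(\Se(\Ee))\le P_{succ}(\Te(\Ee))$ for all input ensembles of length one. By (P1), this is the same as $P(\{\sigma_{v_j}\})\le P(\{\rho_{v_j}\})$ for all finite collections of real functions $v_j$.

Let $\Theta$ be finite. A real linear space $W$ of Hermitian operators on an ancillary space will be called \emph{admissible} if
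\begin{equation}\label{eq:adm}
P\Big(\Big\{\sum_\theta\sigma_\theta\otimes X_{j\theta}\Big\}_j\Big)\le
P\Big(\Big\{\sum_\theta\rho_\theta\otimes X_{j\theta}\Big\}_j\Big)
\end{equation}
for all finite collections $X_{j\theta}\in W$. We will use the quantum BSS theorem \cite{buscemi}, \cite[Theorem 4]{jencova} in the following form: \emph{if the space of all Hermitian operators on $\Ka$ is admissible, then $\Se\preceq\Te$.}

\subsection{Entropies}

Let $S$ denote the von Neumann entropy and $D$ the relative entropy, with natural logarithms. The Holevo quantity of an ensemble with average $\bar\rho$ is
\[
\chi(\{\lambda_i,\rho_i\})=\sum_i\lambda_iD(\rho_i\|\bar\rho)=S(\bar\rho)-\sum_i\lambda_iS(\rho_i).
\]
If $\chi_\lambda$ is the Holevo quantity of $\rho,\sigma$ with probabilities $\lambda,1-\lambda$, then
$D(\rho\|\lambda\rho+(1-\lambda)\sigma)\le\chi_\lambda/\lambda\le D(\rho\|\sigma)$. By lower semicontinuity,
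\begin{equation}\label{eq:chiD}
D(\rho\|\sigma)=\lim_{\lambda\to0}\chi_\lambda/\lambda .
\end{equation}
Frenkel's formula \cite{frenkel}, in the form given in \cite{ht}, states that
\begin{equation}\label{eq:frenkel}
D(\rho\|\sigma)=\int_1^\infty\left(u^{-1}\Tr(\rho-u\sigma)_++u^{-2}\Tr(\sigma-u\rho)_+\right)du .
\end{equation}
Thus an inequality between the success probabilities of all two-element ensembles implies the same inequality for $D$ and for $\chi$.

For states $\rho,\omega$ with $\omega$ invertible and an integer $k\ge2$, put
\[
a_k(\rho,\omega)=\int_0^\infty\Tr\big[(\rho(\omega+s)^{-1})^k\big]\,ds,\qquad
b_k(\rho,\omega)=\Tr\big[(\rho\,\omega^{1/k-1})^k\big].
\]
The quantity $b_k$ defines the sandwiched R\'enyi divergence of order $k$. The next lemma is known \cite{ht,bht}; we include a short proof.

\begin{lemma}\label{lemma:ab}
\begin{enumerate}
\item[(i)] For small $z\ge0$,
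\[
(1+z)\Big[D\Big(\frac{\omega+z\rho}{1+z}\Big\|\,\omega\Big)+\log(1+z)\Big]=z+\sum_{k\ge2}\frac{(-z)^k}{k}a_k(\rho,\omega).
\]
\item[(ii)] $a_k(\rho,\omega)=k\int_0^\infty u^{k-2}\,\Tr(\rho-u\omega)_+\,du$.
\item[(iii)] $b_k(\rho,\omega)=\lim_{m\to\infty}a_k(\rho^{\otimes m},\omega^{\otimes m})^{1/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_s=(\omega+s)^{-1}$ and $g(s)=\Tr[(\rho R_s)^k]=\|\rho^{1/2}R_s\rho^{1/2}\|_k^k$.

The left hand side of (i) vanishes at $z=0$, and its derivative is
\[
1+\Tr\rho\,(\log(\omega+z\rho)-\log\omega)=1+\int_0^\infty\Tr\rho\,\big(R_s-(\omega+z\rho+s)^{-1}\big)\,ds .
\]
Expanding the resolvent in powers of $z$ gives (i).

By Sylvester's law of inertia, the number $N(u,s)$ of eigenvalues of $R_s^{1/2}\rho R_s^{1/2}$ greater than $u$ equals the number of eigenvalues of $\rho-u\omega$ greater than $us$. Hence $g(s)=k\int_0^\infty u^{k-1}N(u,s)\,du$ and $\int_0^\infty N(u,s)\,ds=u^{-1}\Tr(\rho-u\omega)_+$. This gives (ii).

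For (iii), let $r$ run over the $\nu$ distinct eigenvalues of $\omega$. Then
\[
\omega^{1/k-1}\le2\sum_rr^{1/k}R_r,\qquad R_s\le\Big(\max_r\frac{r^{1-1/k}}{r+s}\Big)\,\omega^{1/k-1}.
\]
Since $g$ is decreasing, $rg(r)\le a_k$, so the first inequality gives $b_k^{1/k}\le2\nu a_k^{1/k}$. The second gives
\[
a_k\le b_k\sum_r\int_0^\infty\frac{r^{k-1}}{(r+s)^k}\,ds\le\nu b_k .
\]
Now note that $b_k$ is multiplicative under tensor products, while the number of distinct eigenvalues of $\omega^{\otimes m}$ is polynomially bounded in $m$.
\end{proof}

\subsection{Correlation functions}

Let $\Theta$ be finite and let $q\in\Pe_1$ be such that $\omega=\rho_q$ and $\omega'=\sigma_q$ are invertible. For $v\in\mathbb R^\Theta$, put $x_v=\omega^{-1/2}\rho_v\omega^{-1/2}$. Note that $x_q=I$. Define the multilinear forms
\begin{equation}\label{eq:tau}
\tau_k(v_1,\dots,v_k)=\Tr\big[\omega^{1/k}x_{v_1}\cdots\omega^{1/k}x_{v_k}\big]
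=\Tr\big[\rho_{v_1}\omega^{1/k-1}\cdots\rho_{v_k}\omega^{1/k-1}\big].
\end{equation}
Let $x_v'$ and $\tau_k'$ be the corresponding objects for $\Se$. The next lemma is a variant of the fact that an experiment is determined by its canonical state \cite[Theorem 3.5]{gj}.

\begin{lemma}\label{lemma:corr}
If $\tau_k=\tau_k'$ for infinitely many $k$, then $\Se\sim\Te$.
\end{lemma}

\begin{proof}
By putting some of the arguments in (\ref{eq:tau}) equal to $q$, we obtain
\begin{equation}\label{eq:corr}
\Tr\big[\omega^{s_1}x_{v_1}\cdots\omega^{s_m}x_{v_m}\big]=\Tr\big[\omega'^{s_1}x'_{v_1}\cdots\omega'^{s_m}x'_{v_m}\big]
\end{equation}
whenever $\tau_k=\tau'_k$ and the $s_j$ are positive multiples of $1/k$ with sum 1. Such points are dense in the simplex, and both sides are entire functions. Hence (\ref{eq:corr}) holds for all complex $s_j$ with sum 1.

For $z\in\mathbb R$, put $x_v(z)=\omega^zx_v\omega^{-z}$, so that $x_v(z)^*=x_v(-z)$. These operators generate a unital *-algebra $\Ae_\Te$. Define $x_v'(z)$ and $\Ae_\Se$ in the same way. Let $f$ be a noncommutative polynomial in the $x_v(z)$, and let $f'$ be the same polynomial in the $x'_v(z)$. By (\ref{eq:corr}), $\Tr\omega f=\Tr\omega'f'$. Applying this to $f^*f$, we see that $f=0$ if and only if $f'=0$. Therefore $f'\mapsto f$ is a *-isomorphism $\iota:\Ae_\Se\to\Ae_\Te$ that preserves the expectations in $\omega'$ and $\omega$.

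The algebra $\Ae_\Se$ is invariant under $X\mapsto\omega'^zX\omega'^{-z}$ for real $z$, hence for all complex $z$. By Takesaki's theorem \cite{takesaki}, there is a conditional expectation $E$ from the algebra of all operators on $\Ka$ onto $\Ae_\Se$ that preserves $\omega'$. Since $\sigma_v=\omega'x_v'(-\frac12)$, we have for all $X$
\[
\Tr\sigma_vX=\Tr\big[\omega'x_v'(-\tfrac12)E(X)\big]=\Tr\big[\omega\, x_v(-\tfrac12)\,\iota(E(X))\big]=\Tr\rho_v\,\iota(E(X)).
\]
The adjoint of $\iota\circ E$ is thus a channel mapping $\Te$ to $\Se$. The converse relation follows by symmetry.
\end{proof}

\section{The main result}

\begin{thm}\label{thm:main}
Let $\Se$ and $\Te$ be experiments with the same parameter set, or channels with the same input space. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Se\sim\Te$ or $\Se\sim\Te^t$.
\item[(ii)] $P_{succ}(\Se^n(\Ee))=P_{succ}(\Te^n(\Ee))$ for all $n$ and all input ensembles $\Ee$ of length $n$.
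\item[(iii)] The equality in (ii) holds for all $n$ and all input ensembles with two elements.
\item[(iv)] $\chi(\Se^n(\Ee))=\chi(\Te^n(\Ee))$ for all $n$ and all input ensembles $\Ee$ of length $n$.
\item[(v)] $D(\sigma_p\|\sigma_q)=D(\rho_p\|\rho_q)$ for all $n$ and all $p,q\in\Pe_n$.
\end{enumerate}
Moreover, (iii), (iv) and (v) are equivalent for each fixed $n$.
\end{thm}

\begin{proof}
By (P3), (i) implies (ii), which implies (iii). Fix $n$. Then (iii) implies (v) by (\ref{eq:frenkel}), and (iv) is equivalent to (v) by the definition of $\chi$ and (\ref{eq:chiD}).

From now on we may assume that $\Theta$ is finite and the average states are invertible. Suppose (v) holds for a fixed $n$, and let $q\in\Pe_n$ have full support. By Lemma \ref{lemma:ab} (i) and (ii), the functions $u\mapsto\Tr(\rho_p-u\rho_q)_+$ and $u\mapsto\Tr(\sigma_p-u\sigma_q)_+$ on $[0,\infty)$ have the same moments. They are continuous and compactly supported, so they coincide. By continuity this extends to all $q$, which gives (iii) for this $n$.

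It remains to prove that (v), for all $n$, implies (i). The distributions with full support span $\mathbb R^\Theta$. So we can choose $q\in\Pe_1$ with full support such that either all the $\rho_\theta$ commute, or some $\rho_\theta$ does not commute with $\omega=\rho_q$. Let $\omega'=\sigma_q$ and fix $k\ge3$.

\emph{Step 1: $\tau_k'$ is a permutation of $\tau_k$.} Let $p\in\Pe_n$. Apply (v), at length $nm$, to the distributions $(q^{\otimes nm}+zp^{\otimes m})/(1+z)$ and $q^{\otimes nm}$. By Lemma \ref{lemma:ab} (i) and (iii), we obtain
\begin{equation}\label{eq:bk}
b_k(\sigma_p,\omega'^{\otimes n})=b_k(\rho_p,\omega^{\otimes n}).
\end{equation}
Take $v_1,\dots,v_k\in\Pe_1$ and $p=\sum_jc_jv_j^{\otimes n}$, where $c$ is a probability vector. By (\ref{eq:tau}),
\[
b_k(\rho_p,\omega^{\otimes n})=\sum_{j_1,\dots,j_k}c_{j_1}\cdots c_{j_k}\,\tau_k(v_{j_1},\dots,v_{j_k})^n .
\]
The two sides of (\ref{eq:bk}) are homogeneous polynomials in $c$ of degree $k$ that agree on the simplex, so they have the same coefficient of $c_1\cdots c_k$. Write $\tau_k^\pi(v_1,\dots,v_k)=\tau_k(v_{\pi(1)},\dots,v_{\pi(k)})$ for a permutation $\pi$. We have shown that
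\[
\sum_\pi\tau_k'^{\,\pi}(v_1,\dots,v_k)^n=\sum_\pi\tau_k^\pi(v_1,\dots,v_k)^n,\qquad n\ge1 .
\]
A list of $k!$ complex numbers is determined up to order by its power sums. Therefore the polynomial $\prod_\pi(\tau_k'-\tau_k^\pi)$ vanishes on $\Pe_1^k$. It is homogeneous in each argument, so it vanishes on an open subset of $(\mathbb R^\Theta)^k$ and hence identically. One of its factors must then be zero. Thus there is a permutation $\pi$, independent of the arguments, such that
\begin{equation}\label{eq:perm}
\tau_k'=\tau_k^\pi .
\end{equation}

\emph{Step 2: the permutation.} If all the $\rho_\theta$ commute, then $\tau_k$ is symmetric and $\tau_k'=\tau_k$. Otherwise, choose $v$ such that $x=x_v$ does not commute with $\omega$. In an eigenbasis of $\omega$, with eigenvalues $r_a$,
\[
C(s):=\Tr[\omega^sx\,\omega^{1-s}x]=\sum_{a,b}r_a^s\,r_b^{1-s}|x_{ab}|^2 .
\]
This function is strictly convex and $C(s)=C(1-s)$, so it is strictly decreasing on $[0,\frac12]$. The function $\tilde C$ defined in the same way by $\omega'$ and $x_v'$ is convex and symmetric, so it is nonincreasing on $[0,\frac12]$.

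Let $d(i,j)$ be the distance on the cycle with vertices $1,\dots,k$. Evaluate (\ref{eq:perm}) with $v$ in two positions $i\ne j$ and $q$ in all the others. We obtain
\[
\tilde C\big(d(i,j)/k\big)=C\big(d(\pi^{-1}(i),\pi^{-1}(j))/k\big).
\]
As a function of the pair $i\ne j$, the left hand side is maximal whenever $d(i,j)=1$. The right hand side is maximal only if $d(\pi^{-1}(i),\pi^{-1}(j))=1$. Hence $\pi^{-1}$ maps neighbours to neighbours, so $\pi$ is a rotation or a reflection of the cycle.

If $\pi$ is a rotation, then $\tau_k'=\tau_k$ by cyclicity of the trace. If it is a reflection, then $\tau_k'(v_1,\dots,v_k)=\tau_k(v_k,\dots,v_1)$, which is the form (\ref{eq:tau}) of the experiment $\Te^t$. One of the two cases occurs for infinitely many $k$, and Lemma \ref{lemma:corr} gives (i).
\end{proof}

\begin{rem}\label{rem:ppt}
The transposition cannot be omitted: if the states of $\Te$ span all operators on $\mathbb C^2$, then no channel maps $\Te$ to $\Te^t$. For channels, however, $\Phi=\alpha\circ t\circ\Psi$ implies that $t\circ\Phi=(t\circ\alpha\circ t)\circ\Psi$ is completely positive. So $\Phi\preceq\Psi^t$ is possible only if $\Phi$ is PPT, and $\Phi\sim\Psi^t$ only if both channels are. In all other cases, (i) says that $\Phi\sim\Psi$.
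\end{rem}

\begin{rem}
Length one is not enough in (iii)--(v). In terms of the matrix units on $\mathbb C^3$, put
\[
A=e_{12}+e_{21},\qquad B=e_{13}+e_{31},\qquad B'=i(e_{12}-e_{21}).
\]
Let $\Te$ consist of $I/3$, $(I+A)/3$, $(I+B)/3$, and define $\Se$ with $B'$ in place of $B$. Both $xA+yB$ and $xA+yB'$ have eigenvalues $0,\pm\sqrt{x^2+y^2}$, so (iii) holds for $n=1$. It fails for $n=2$, because
\[
\|A\otimes A+B\otimes B\|_1=4+2\sqrt2,\qquad\|A\otimes A+B'\otimes B'\|_1=4 .
\]
\end{rem}

The next corollary resembles Petz's theorem \cite{petz}, with the regularized less noisy order in place of a given channel.

\begin{coro}\label{coro:petz}
Let $\Theta$ be finite and suppose that $\chi(\Se^n(\Ee))\le\chi(\Te^n(\Ee))$ for all input ensembles of all lengths $n$. If $\chi(\{q(\theta),\sigma_\theta\})=\chi(\{q(\theta),\rho_\theta\})$ for one $q\in\Pe_1$ with full support, then $\Se\sim\Te$ or $\Se\sim\Te^t$.
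\end{coro}

\begin{proof}
For $p\in\Pe_n$, let $f_n(p)=\chi(\{p(\boldsymbol\theta),\rho_{\boldsymbol\theta}\})-\chi(\{p(\boldsymbol\theta),\sigma_{\boldsymbol\theta}\})\ge0$. This differs from $S(\rho_p)-S(\sigma_p)$ by a linear function, so
\[
\chi(\Te^n(\Ee))-\chi(\Se^n(\Ee))=f_n\Big(\sum_i\lambda_ip_i\Big)-\sum_i\lambda_if_n(p_i).
\]
Hence $f_n$ is concave. Moreover, $f_n(q^{\otimes n})=nf_1(q)=0$, and $q^{\otimes n}$ is an interior point of $\Pe_n$. A nonnegative concave function with an interior zero vanishes identically, so Theorem \ref{thm:main} (iv) holds.
\end{proof}

We next show that one length suffices, which also gives an approximate version of the theorem. Recall that the Le Cam distance $\Delta(\Se,\Te)$ is the larger of $\min_\alpha\max_\theta\|\sigma_\theta-\alpha(\rho_\theta)\|_1$ and $\min_\beta\max_\theta\|\rho_\theta-\beta(\sigma_\theta)\|_1$, where $\alpha$ and $\beta$ run over channels.

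\begin{coro}\label{coro:finite}
For all $d,N\in\mathbb N$ there are $n_0\in\mathbb N$ and $c,\gamma>0$ with the following property. If $|\Theta|\le N$ and $\dim\Ha,\dim\Ka\le d$, then each of the conditions (ii)--(v) of Theorem \ref{thm:main}, for $n=n_0$ alone, implies (i). Moreover,
\[
\min\{\Delta(\Se,\Te),\Delta(\Se,\Te^t)\}\le c\,\sup_\Ee\big|P_{succ}(\Se^{n_0}(\Ee))-P_{succ}(\Te^{n_0}(\Ee))\big|^\gamma,
\]
where $\Ee$ runs over two-element input ensembles of length $n_0$.
\end{coro}

\begin{proof}
Fix $\Theta$ and the two dimensions; there are finitely many choices. For the first statement it is enough to consider the semialgebraic set $X$ of pairs $(\Se,\Te)$ with invertible average states. Let $Z_n\subseteq X$ be the set where (iii) holds at length $n$. These sets are semialgebraic by the Tarski-Seidenberg theorem, and decreasing by (P3).

We show by induction on $\dim Y$ that the sequence $Y\cap Z_n$ is eventually constant, for every semialgebraic $Y\subseteq X$. Any such $Y$ is a finite union of connected semialgebraic analytic submanifolds \cite[Section 2.9]{bcr}, so we may assume that it is one of them. If $\dim(Y\cap Z_n)<\dim Y$ for some $n$, we apply the induction hypothesis to $Y\cap Z_n$. Otherwise, each $Y\cap Z_n$ contains a nonempty open subset of $Y$. For $p,q\in\Pe_n$ with full support, the function $D(\sigma_p\|\sigma_q)-D(\rho_p\|\rho_q)$ is analytic on $Y$ and vanishes on this subset, hence on all of $Y$. As in the proof of Theorem \ref{thm:main}, this gives (iii) for such $p,q$, and then for all $p,q$ by continuity. So $Y\subseteq Z_n$ for all $n$.

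Taking $Y=X$ proves the first statement. The minimum and the supremum in the second statement are continuous semialgebraic functions on the compact set of all pairs, and the minimum vanishes wherever the supremum does. The bound is then the {\L}ojasiewicz inequality \cite[Section 2.6]{bcr}.
\end{proof}

\section{A channel and its complement}

Let $\Phi^c$ be a complementary channel of $\Phi$. The channel $\Phi$ is degradable if $\Phi^c\preceq\Phi$, and antidegradable if $\Phi\preceq\Phi^c$. Its quantum capacity is \cite{devetak}
\[
Q(\Phi)=\sup_n\frac1n\max_\rho I_c(\rho,\Phi^{\otimes n}),\qquad I_c(\rho,\Phi)=S(\Phi(\rho))-S(\Phi^c(\rho)).
\]
We use three known facts. Antidegradable channels have zero quantum capacity, and entanglement breaking channels are antidegradable \cite{crs}. If $\Phi$ and $\Phi^c$ are both PPT, then both are entanglement breaking \cite{mhs,sd2}.

\begin{thm}\label{thm:cap}
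We have $Q(\Phi)=Q(\Phi^c)=0$ if and only if $\Phi$ is both degradable and antidegradable. For any other channel, $I_c(\rho,\Phi^{\otimes n_0})\ne0$ for some fully separable state $\rho$, where $n_0$ depends only on the input and output dimensions.
\end{thm}

\begin{proof}
If $\Phi\sim\Phi^c$, then both channels are antidegradable and have zero capacity.

For the converse, we may assume that the dimension of the environment is at most the product of the input and output dimensions. Let $n_0$ be given by Corollary \ref{coro:finite}, with $\Theta$ a basis of the input operators consisting of states. Suppose that $I_c(\rho,\Phi^{\otimes n_0})=0$ for all fully separable $\rho$. This is the case if $Q(\Phi)=Q(\Phi^c)=0$, since $I_c$ changes sign when the two channels are exchanged. Then the two channels have the same output entropies on these inputs, so (iv) holds at length $n_0$. Hence $\Phi\sim\Phi^c$ or $\Phi\sim(\Phi^c)^t$. In the second case, both channels are PPT by Remark \ref{rem:ppt}. They are then entanglement breaking, hence antidegradable, and again $\Phi\sim\Phi^c$.
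\end{proof}

In particular, if $\Phi$ has zero quantum capacity but is not antidegradable, then $\Phi^c$ has positive quantum capacity.

\section{The BSS theorem without an ancilla}

We now turn to the one-sided comparison. If the two experiments give the same Holevo quantity on one pair of parameters, Corollary \ref{coro:petz} shows that the two pairs of states are equivalent up to a transposition. They can therefore serve as a common ancilla. This ancilla is far from complete, and most of the work is to extract a larger one from its copies. Until the statement of Theorem \ref{thm:bss}, we assume that $\Theta$ is finite and that the average states $\bar\sigma$ and $\bar\rho$ are invertible.

\begin{lemma}\label{lemma:compress}
Let $W$ be admissible. Then $EWE$, viewed on the range of $E$, is admissible in each of the following cases.
\begin{enumerate}
\item[(i)] $E$ is the spectral projection of some $A\in W$ for $[0,\infty)$ or for $\{0\}$.
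\item[(ii)] $E$ is an eigenprojection of a Hermitian operator $L$, and there is a positive definite $\omega\in W$ with $\omega L+L\omega\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case of $\{0\}$ follows by applying the case of $[0,\infty)$ to $A$ and then to the compression of $-A$. In the other cases, there are a Hermitian operator $Y$, elements $A_i\in W$ and projections $E_0=E,E_1,\dots$ with sum $I$, such that
\[
Y\ge A_i,\qquad(Y-A_i)E_i=0,\qquad\ker(Y-A_0)=\operatorname{ran}E .
\]
In (i), take $Y=A_+$, $A_0=A$ and $A_1=0$. In (ii), let $L=\sum_il_iE_i$ be the spectral decomposition, and take $Y=L\omega L$ and $A_i=l_i(\omega L+L\omega)-l_i^2\omega$. Then $Y-A_i=(L-l_i)\omega(L-l_i)$. This is the mean square estimation problem of \cite{personick}.

Let $X_{j\theta}\in W$. By (P1), we may assume that $X_{1\theta}=0$ for all $\theta$. Put $F_j=\sum_\theta\rho_\theta\otimes X_{j\theta}$. For $u>0$, let $F^u$ consist of the operators $u\bar\rho\otimes A_0+F_j$ and $u\bar\rho\otimes A_i$, $i\ge1$. Let $M_j$ and $N_i$ be the corresponding elements of a POVM, and put $N_0=\sum_jM_j$. The payoff of this POVM is
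\[
u\Tr Y-u\sum_{i\ge0}\Tr\big[N_i(\bar\rho\otimes(Y-A_i))\big]+\sum_j\Tr M_jF_j .
\]
The middle sum is nonnegative, and it vanishes if $N_i=I\otimes E_i$ for all $i$. By compactness, as $u\to\infty$, the quantity $P(F^u)-u\Tr Y$ tends to the maximum of $\sum_j\Tr M_jF_j$ over the POVMs for which the middle sum vanishes. All of these satisfy $N_0\le I\otimes E$. Since $F_1=0$, the maximum equals
\[
P\Big(\Big\{\sum_\theta\rho_\theta\otimes EX_{j\theta}E\Big\}_j\Big).
\]
The same holds for $\Se$. Now apply (\ref{eq:adm}) to $F^u$ and let $u\to\infty$.
\end{proof}

\begin{prop}\label{prop:pair}
Let $\Ra$ consist of two noncommuting states $\eta_0,\eta_1$. Suppose that $\Se\otimes\Ra^n\preceq_{cl}\Te\otimes\Ra^n$ for all $n$. Then there are completely positive maps $\alpha_1,\alpha_2$ such that $\alpha_1+\alpha_2\circ t$ preserves the trace and maps $\rho_\theta$ to $\sigma_\theta$ for all $\theta$.
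\end{prop}

\begin{proof}
Fix $N$. Steps 1--4 show that the space of real symmetric $N\times N$ matrices is admissible.

\emph{Step 1: one copy.} We may assume that $\omega=\eta_0+\eta_1$ is invertible. Let $L$ be the Hermitian solution of $\omega L+L\omega=2\eta_0$. It does not commute with $\omega$, since otherwise $\eta_0=\omega L$ would. Let $Q_l$ be its eigenprojection for the eigenvalue $l$. After adding a scalar to $L$, we may assume that $0$ is the least eigenvalue for which $Q_l$ does not commute with $\omega$. Rescale $\omega$ so that $\omega_0=Q_0\omega Q_0$ is a state on $\Ha_0=\operatorname{ran}Q_0$.

The operator $B=\frac12(\omega L+L\omega)$ lies in the span of $\eta_0,\eta_1$, and $Q_lBQ_{l'}=\frac12(l+l')Q_l\omega Q_{l'}$. Let $e$ be the least nonzero eigenvalue with $Q_e\omega Q_0\ne0$. Then $e>0$, and:
\begin{enumerate}
\item[(a)] if $l<0$, then $Q_l$ commutes with $\omega$ and $B$, and $BQ_l=l\omega Q_l$;
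\item[(b)] if $0<l<e$, then $Q_l\omega Q_0=Q_lBQ_0=0$;
\item[(c)] $Q_0BQ_0=0$ and $Q_eBQ_0\ne0$.
\end{enumerate}

\emph{Step 2: many copies.} Take an even number $n$ of copies, which we call sites. For a set $U$ of sites, let $B_U$ be the tensor product with the factor $B$ on $U$ and $\omega$ elsewhere. By assumption, the $B_U$ span an admissible space. Apply Lemma \ref{lemma:compress} (ii) to $\omega^{\otimes n}$, the operator $\sum_aL_a$, where $L_a$ acts at the site $a$, and the eigenvalue $e$. We use the same symbol $B_U$ for the compressed operators, which again span an admissible space.

The eigenspace is the sum of the ranges of $Q_{l_1}\otimes\dots\otimes Q_{l_n}$ over all configurations $(l_a)$ with $\sum_al_a=e$. We group these into blocks.
\begin{itemize}
\item The block $\De$: one site has the value $e$, and all others have the value $0$.
\item Negative blocks: the set of sites with negative values is fixed and nonempty, and these values are fixed.
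\item Frozen blocks: there are no negative values, and the set $V$ of sites with nonzero values is fixed, with $|V|\ge2$.
\end{itemize}
In a frozen block, the values on $V$ lie in $(0,e)$, and $|V|\le r$ for an integer $r\ge1$ independent of $n$. By (a) and (b), all the $B_U$ are block diagonal.

\emph{Step 3: removing the blocks other than $\De$.} Divide the sites into two halves. For $u,v\in\mathbb R^n$ supported in the first and second half respectively, put $B(u,v)=\sum_{a,b}u_av_bB_{\{a,b\}}$. Let $\Ne_3$ be the real span of the $B_U$ with $|U|\ge3$, and let $\Ne$ be spanned by $\Ne_3$ and all the $B(u,v)$. Consider the operators
\begin{equation}\label{eq:A}
A=A_3+\sum_{i=N+1}^{N+r}B(u_i,v_i),\qquad A_3\in\Ne_3 .
\end{equation}
On each block other than $\De$, every element of $\Ne$ agrees with an operator of this form. Indeed, on a frozen block, $B_{\{a,b\}}=0$ by (c) unless $a,b\in V$, and a matrix with at most $r$ rows has rank at most $r$. On a negative block, let the site $a$ have the value $l<0$. Then $B_{\{b,c\}}=l^{-1}B_{\{a,b,c\}}$ for $a\notin\{b,c\}$ by (a), and the terms $B_{\{a,b\}}$ combine into a single $B(u,v)$.

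Consequently, for a dense set of parameters in (\ref{eq:A}), the operator $A$ has on each of these blocks the largest rank attained there by elements of $\Ne$. Choose such parameters. Then, within any such block, the compression $A'_0$ of any $A'\in\Ne$ to the kernel of $A$ is zero. Otherwise the Schur complement $\epsilon A_0'+O(\epsilon^2)$ would make the rank of $A+\epsilon A'$ larger than that of $A$ for small $\epsilon$. Let $Z$ be the projection onto $\De\cap\ker A$. By Lemma \ref{lemma:compress} (i), $Z\Ne Z$ is admissible.

\emph{Step 4: the block $\De$.} Put $K=Q_eBQ_0\,\omega_0^{-1}$, a nonzero operator from $\Ha_0$ to $\operatorname{ran}Q_e$. Let $K_a:\Ha_0^{\otimes n}\to\De$ act as $K$ at the site $a$ and as the identity elsewhere. Put $K(u)=\sum_au_aK_a$ and $\Omega=\omega_0^{\otimes n}$. By (c), $\Ne_3$ vanishes on $\De$, and $B_{\{a,b\}}$ only connects the two configurations with the value $e$ at $a$ and at $b$. Thus, on $\De$,
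\begin{equation}\label{eq:BK}
B(u,v)=K(u)\Omega K(v)^*+K(v)\Omega K(u)^* .
\end{equation}

We now let $n\to\infty$. Choose vectors $u_i,v_i$, $1\le i\le N+r$, whose Gram matrix tends to the identity and whose entries tend uniformly to zero. Normalized indicators of large disjoint sets have these properties, and a small perturbation of them meets the requirement of Step 3. List the vectors as $w_1,\dots,w_{2N+2r}$, beginning with $u_1,\dots,u_N,v_1,\dots,v_N$. With $\kappa=\Tr\omega_0K^*K>0$, define
\[
G:\mathbb C^{2N+2r}\otimes\Ha_0^{\otimes n}\to\De,\qquad G(|i\rangle\otimes\psi)=\kappa^{-1/2}K(w_i)\psi .
\]
The $K_a$ have orthogonal ranges, so
\[
(G^*G)_{ij}=\kappa^{-1}\sum_aw_{ia}w_{ja}(K^*K)_a .
\]
These operators commute and are uniformly bounded. In the product state $\Omega$, their means tend to $\delta_{ij}$ and their variances to zero. By Chebyshev's inequality, there are joint spectral projections $\Pi$ of the $(K^*K)_a$ such that
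\begin{equation}\label{eq:lln}
\Tr\Omega\Pi\to1,\qquad\|(G^*G-I)\Pi\|\to0,
\end{equation}
where we also write $\Pi$ for $I\otimes\Pi$. Note that $\Pi$ commutes with $G^*G$.

Let $G_1$ and $G_2$ be the restrictions of $G$ to the first $2N$ and the last $2r$ coordinates. By (\ref{eq:lln}) and the polar decomposition, $\|G_1\Pi-J\|\to0$ for partial isometries $J$ with $J^*J=\Pi$. We claim that also $\|ZG_1\Pi-J\|\to0$. By (\ref{eq:BK}), the range of $A$ in $\De$ is contained in the range of $G_2$. A unit vector in the latter is an orthogonal sum $G_2\Pi\xi+G_2(I-\Pi)\xi$. The second term is orthogonal to the range of $G_1\Pi$. For the first, (\ref{eq:lln}) gives $\|\Pi\xi\|\le1+o(1)$ and $\|\Pi G_1^*G_2\Pi\|\to0$. Hence $\|(I-Z)G_1\Pi\|\to0$, which proves the claim.

For a real $N\times N$ matrix $c$, put $\hat c=\left(\begin{smallmatrix}0&c\\c^t&0\end{smallmatrix}\right)$. Let $\Omega'=\Pi\Omega\Pi/\Tr\Omega\Pi$, so that $\|\Omega-\Omega'\|_1\to0$. By (\ref{eq:BK}),
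\[
\kappa^{-1}\sum_{i,j\le N}c_{ij}\,ZB(u_i,v_j)Z=ZG_1(\hat c\otimes\Omega)G_1^*Z=J(\hat c\otimes\Omega')J^*+o(1)
\]
in the trace norm. The left hand side belongs to the admissible space $Z\Ne Z$. By (P2) and (P3), the space of all $\hat c$ is therefore admissible. The compression of $\hat c$ to the positive eigenspace of $\hat I$ is $\frac12(c+c^t)$. By Lemma \ref{lemma:compress} (i), the real symmetric $N\times N$ matrices form an admissible space.

\emph{Step 5: the maps.} A fixed unitary takes $X\oplus X^t$ to a real symmetric matrix for every Hermitian $X$ of a given size. So the space of all $X\oplus X^t$ is admissible. By (P2) and (P3),
\[
P\Big(\Big\{\sum_\theta\rho_\theta\otimes(X_{j\theta}\oplus X_{j\theta}^t)\Big\}\Big)=
P\Big(\Big\{\sum_\theta(\rho_\theta\oplus\rho_\theta^t)\otimes X_{j\theta}\Big\}\Big),
\]
and similarly for $\Se$. The quantum BSS theorem now gives a channel that maps $\frac12(\rho_\theta\oplus\rho_\theta^t)$ to $\frac12(\sigma_\theta\oplus\sigma_\theta^t)$. Precede it by $X\mapsto\frac12(X\oplus X^t)$, and follow it by the map that sends a block matrix $(Y_{ij})$ to $Y_{11}+Y_{22}^t$. The composition has the required form.
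\end{proof}

It remains to separate the two branches $\alpha_1$ and $\alpha_2$. For tensor powers of a fixed map, a statement of this kind was proved in \cite{mh}. Our maps need not be tensor powers, so we use an argument similar to the proof of multiplicativity of the fidelity of recovery \cite{bt}. Below, $\mathbb E$ denotes the uniform average over $\Theta$ or $\Theta^n$.

\begin{lemma}\label{lemma:branch}
If $\Se\not\preceq\Te$, there is $c<1$ with the following property. For every $n$ and every completely positive trace nonincreasing map $\alpha$ with $\alpha(\rho_{\boldsymbol\theta})\le\sigma_{\boldsymbol\theta}$ for all $\boldsymbol\theta\in\Theta^n$, we have $\mathbb E\,\Tr\alpha(\rho_{\boldsymbol\theta})\le c^n$.
\end{lemma}

\begin{proof}
By the separation theorem, there are Hermitian operators $G_\theta$ such that
\[
\max_\beta\mathbb E\,\Tr\beta(\rho_\theta)G_\theta<\mathbb E\,\Tr\sigma_\theta G_\theta,
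\]
where $\beta$ runs over channels. Put $H_\theta=I+\epsilon G_\theta$ and
\[
a=\max_\beta\mathbb E\,\Tr\beta(\rho_\theta)H_\theta,\qquad b=\mathbb E\,\Tr\sigma_\theta H_\theta^{-1}.
\]
For small $\epsilon>0$, the $H_\theta$ are positive definite and $ab<1$.

If $C_\beta$ is the Choi matrix of $\beta$, then $\Tr\beta(\rho)H=\Tr C_\beta(H\otimes\rho^t)$. By semidefinite programming duality, which is here the formula for the dual of the diamond norm \cite[Section 2.2]{jencova}, there is $Y\ge0$ with $\Tr Y=a$ and $\mathbb E\,H_\theta\otimes\rho_\theta^t\le I\otimes Y$. Both sides are positive, so the inequality is preserved by tensor powers. Pairing its $n$-th power with $C_\alpha$ gives $\mathbb E\,\Tr\alpha(\rho_{\boldsymbol\theta})H_{\boldsymbol\theta}\le a^n$, where $H_{\boldsymbol\theta}=\bigotimes_iH_{\theta_i}$. By assumption, $\mathbb E\,\Tr\alpha(\rho_{\boldsymbol\theta})H_{\boldsymbol\theta}^{-1}\le b^n$. The Cauchy-Schwarz inequality gives the statement with $c=\sqrt{ab}$.
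\end{proof}

\begin{thm}\label{thm:bss}
Let $\Se$ and $\Te$ be experiments with the same parameter set, or channels with the same input space. Assume that there are $\theta_0,\theta_1$ such that $\rho_{\theta_0}$ and $\rho_{\theta_1}$ do not commute and
\begin{equation}\label{eq:tie}
\chi(\{\tfrac12,\sigma_{\theta_i}\}_{i=0,1})=\chi(\{\tfrac12,\rho_{\theta_i}\}_{i=0,1}).
\end{equation}
Then the following are equivalent.
\begin{enumerate}
\item[(i)] $\Se\preceq\Te$ or $\Se\preceq\Te^t$.
\item[(ii)] $P_{succ}(\Se^n(\Ee))\le P_{succ}(\Te^n(\Ee))$ for all $n$ and all input ensembles $\Ee$ of length $n$.
\end{enumerate}
\end{thm}

\begin{proof}
By (P3), (i) implies (ii). Suppose (ii). We may assume that $\Theta$ is finite, contains $\theta_0,\theta_1$, and that the average states are invertible. Let $\Se_0$ and $\Ra$ be the restrictions of $\Se$ and $\Te$ to $\{\theta_0,\theta_1\}$. By (\ref{eq:frenkel}) and (\ref{eq:tie}), Corollary \ref{coro:petz} applies to them, so $\Se_0\sim\Ra$ or $\Se_0\sim\Ra^t$. Neither the assumptions nor the conclusion change if $\Te$ is replaced by $\Te^t$. So we may assume that $\Se_0\sim\Ra$. Then, for all $m$ and $n$,
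\[
\Se^m\otimes\Ra^n\sim\Se^m\otimes\Se_0^n\preceq_{cl}\Te^m\otimes\Ra^n .
\]
Apply Proposition \ref{prop:pair} to $\Se^m$ and $\Te^m$. For each $m$, we obtain completely positive trace nonincreasing maps $\alpha_1,\alpha_2$ such that
\[
\sigma_{\boldsymbol\theta}=\alpha_1(\rho_{\boldsymbol\theta})+\alpha_2(\rho^t_{\boldsymbol\theta}),\qquad\boldsymbol\theta\in\Theta^m .
\]
If (i) fails, then Lemma \ref{lemma:branch} applies to both $\Te$ and $\Te^t$. Taking traces and averaging gives $1\le2c^m$ for some $c<1$ and all $m$, a contradiction.
\end{proof}

By Remark \ref{rem:ppt}, if $\Phi$ is a channel that is not PPT, then (i) is exactly the BSS conclusion $\Phi=\alpha\circ\Psi$.

\begin{rem}
Let $\Lambda$ be a trace preserving map all of whose tensor powers are positive. Let $\Te$ consist of all states on its input space, and let $\Se$ be the image of $\Te$. Then (ii) holds, and (i) says that $\Lambda$ or $\Lambda\circ t$ is completely positive. Whether this is always so was studied in \cite{mrw} and is, to our knowledge, open. Theorem \ref{thm:bss} shows that a counterexample must strictly decrease the Holevo quantity of every equiprobable pair of noncommuting states.
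\end{rem}

\section{Concluding remarks}

We have shown that a finite dimensional channel is determined, up to post-processing equivalence and transposition, by how well it transmits classical messages over repeated uses. For the equivalence of channels, the ancilla in the criteria of \cite{chefles,buscemi,jencova} is thus needed only to detect the transposition and to reduce the comparison to a single use. The same is true for the ordering of channels, provided that (\ref{eq:tie}) holds for one noncommuting pair.

The proof of Corollary \ref{coro:finite} gives no values for $n_0$, $c$ and $\gamma$, and we do not know whether $n_0$ must grow with the dimension. We also do not know whether two experiments with the same success probabilities at length one, for ensembles of all sizes, must be interconvertible by positive trace preserving maps. In our setting the parameter may change from one use to the next, as is natural for channels. The case of samples $\rho_\theta^{\otimes n}$ with a common parameter is not covered. These questions, and the extension to von Neumann algebras, remain open.

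\begin{thebibliography}{99}
\bibitem{bht} S. Beigi, C. Hirche, M. Tomamichel, Some properties and applications of the new quantum $f$-divergences, arXiv:2501.03799.
\bibitem{bt} M. Berta, M. Tomamichel, The fidelity of recovery is multiplicative, IEEE Trans. Inf. Theory 62 (2016), 1758--1763.
\bibitem{blackwell} D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. 24 (1953), 265--272.
\bibitem{bnpv} R. Blume-Kohout, H. K. Ng, D. Poulin, L. Viola, Information-preserving structures: a general framework for quantum zero-error information, Phys. Rev. A 82 (2010), 062306.
\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{buscemi} F. Buscemi, Comparison of quantum statistical models: equivalent conditions for sufficiency, Commun. Math. Phys. 310 (2012), 625--647.
\bibitem{additive} Characterization of additive quantum R\'enyi divergences, preprint, arXiv:2612.50025.
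\bibitem{chefles} A. Chefles, The quantum Blackwell theorem and minimum error state discrimination, arXiv:0907.0866.
\bibitem{crs} T. S. Cubitt, M. B. Ruskai, G. Smith, The structure of degradable quantum channels, J. Math. Phys. 49 (2008), 102104.
\bibitem{devetak} I. Devetak, The private classical capacity and quantum capacity of a quantum channel, IEEE Trans. Inf. Theory 51 (2005), 44--55.
\bibitem{frenkel} P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, Quantum 7 (2023), 1102.
\bibitem{gvw} N. Galke, L. van Luijk, H. Wilming, Sufficiency of R\'enyi divergences, arXiv:2304.12989.
\bibitem{gj} M. Gu\c t\u a, A. Jen\v cov\'a, Local asymptotic normality in quantum statistics, Commun. Math. Phys. 276 (2007), 341--379.
\bibitem{hirche} C. Hirche, Quantum estimation, channel orders, and private capacity, arXiv:2610.03706.
\bibitem{hrs} C. Hirche, C. Rouz\'e, D. Stilck Fran\c ca, On contraction coefficients, partial orders and approximation of capacities for quantum channels, Quantum 6 (2022), 862.
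\bibitem{ht} C. Hirche, M. Tomamichel, Quantum R\'enyi and $f$-divergences from integral representations, Commun. Math. Phys. 405 (2024), 208.
\bibitem{jencova} A. Jen\v cov\'a, Comparison of quantum channels and statistical experiments, arXiv:1512.07016.
\bibitem{jencova24} A. Jen\v cov\'a, Recoverability of quantum channels via hypothesis testing, Lett. Math. Phys. 114 (2024), 31.
\bibitem{lecam} L. Le Cam, Sufficiency and approximate sufficiency, Ann. Math. Statist. 35 (1964), 1419--1455.
\bibitem{vlw} L. van Luijk, H. Wilming, Sufficiency and Petz recovery for positive maps, arXiv:2604.08380.
\bibitem{matsumoto} K. Matsumoto, An example of a quantum statistical model which cannot be mapped to a less informative one by any trace preserving positive map, arXiv:1409.5658.
\bibitem{mh} A. M\"uller-Hermes, Decomposability of linear maps under tensor powers, J. Math. Phys. 59 (2018), 102203.
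\bibitem{mrw} A. M\"uller-Hermes, D. Reeb, M. M. Wolf, Positivity of linear maps under tensor powers, J. Math. Phys. 57 (2016), 015202.
\bibitem{mhs} A. M\"uller-Hermes, S. Singh, Bi-PPT channels are entanglement breaking, arXiv:2204.01685.
\bibitem{personick} S. D. Personick, Application of quantum estimation theory to analog communication over quantum channels, IEEE Trans. Inf. Theory 17 (1971), 240--246.
\bibitem{petz} D. Petz, Sufficiency of channels over von Neumann algebras, Quart. J. Math. Oxford 39 (1988), 97--108.
\bibitem{shmaya} E. Shmaya, Comparison of information structures and completely positive maps, J. Phys. A 38 (2005), 9717--9727.
\bibitem{sd} S. Singh, N. Datta, Coherent information of a quantum channel or its complement is generically positive, arXiv:2107.00392.
\bibitem{sd2} S. Singh, N. Datta, Fully undistillable quantum states are separable, arXiv:2207.05193.
\bibitem{takesaki} M. Takesaki, Conditional expectations in von Neumann algebras, J. Funct. Anal. 9 (1972), 306--321.
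\bibitem{watanabe} S. Watanabe, Private and quantum capacities of more capable and less noisy quantum channels, Phys. Rev. A 85 (2012), 012326.
\bibitem{zhuwang} C. Zhu, X. Wang, Quantum incapacity from observable shadows, arXiv:2607.24693.
\end{thebibliography}
\end{document}
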